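# Belief Propagation for Minimum Spanning Trees: Planar Graphs and the Limits of Exchange Constraints

Claude

*Autonomous unpublished manuscript*

Belief propagation (BP) provably solves several problems with local constraints, such as bipartite matching and minimum-cost flow. The minimum spanning tree (MST) problem tests whether it can also handle a global constraint. Cornelissen and Manthey showed that BP can fail on the standard model of this problem. We ask whether another model does better.

We study this question for *exchange models*. Their variables are Boolean and occur in two constraints each, their constraints are delta-matroids, and each edge weight is the cost of a single variable. There may be any number of auxiliary variables. No other Boolean constraints admit a general guarantee that BP finds a unique integral LP optimum from all initial messages.

For planar graphs, Temperley's bijection gives a linear-size exchange model on which BP converges to the MST, if it is unique, from all initial messages. Our main results show that this does not extend to general graphs. Suppose that a graph has a $K_N$ minor, $N\ge 28$, and that BP finds its MST for all weights on some exchange model. Then a *single* constraint of that model already recognizes the spanning trees of $K_k$, where $k=\lfloor (N-4)/6\rfloor$. In particular, it has $\Omega(N^2)$ variables. Exchange models need unbounded arity even for graphs with four crossings, and one crossing can rule out all exchange models that are network flows.

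## 1 Introduction

Max-product belief propagation [19] is a message-passing heuristic for optimization in graphical models. On models with cycles, much of what is known about it comes from classical optimization problems. BP finds maximum-weight matchings and $b$-matchings when the LP relaxation has a unique optimum and this optimum is integral [1, 3, 20]. It also finds unique minimum-cost flows [12]. Park and Shin [18] derived such results from one criterion: the LP is tight, every variable occurs in at most two constraints, and every constraint has an exchange property.

These problems have local constraints only. Bayati et al. [2] expressed the global connectivity constraint of the MST problem by parent pointers and depths, and showed that BP on this model is correct if it converges. Cornelissen and Manthey [7] gave a small planar instance on which it does not converge. Their example leaves open whether the fault lies with the model or with connectivity itself. Linear programming is no obstacle, since the spanning tree polytope has an extended formulation of size $O(n^3)$ [15], which is nearly optimal [22].

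In this paper, we consider all *exchange models* of the MST problem (Section 2.2). These are Boolean models built from delta-matroid constraints, in which every variable occurs twice and every edge has one variable that carries its weight. The constraints used for matchings, covers and unit-capacity flows are of this kind. Every other Boolean constraint admits a model with a tight LP on which BP, from suitable initial messages, converges to a wrong solution (Proposition 2.2). Our results for exchange models are as follows.

* Every planar graph has a linear-size model on which BP finds the unique MST in pseudo-polynomial time, from all initial messages (Theorem 3.2).
* If a graph has a $K_N$ minor, $N\ge28$, then every model on which BP works for all weights has one constraint that recognizes the spanning trees of $K_{\lfloor (N-4)/6\rfloor}$ (Theorem 4.7). This holds for any number of auxiliary variables, and even if the initial messages depend on the weights.
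* No bound on the arity suffices for all graphs with four crossings (Theorem 4.10). Some graphs with one crossing have no such model that is a network flow (Corollary 4.11).

For example, constraints on four variables suffice for the $\ell\times\ell$ grid. For the $2\times\ell\times\ell$ grid, some constraint must have $\Omega(\ell^2)$ variables.

The planar result combines known ingredients. The model is Temperley's bijection in the form of Kenyon et al. [14], which also underlies Williams' LP formulation [21]. The convergence proof is the alternating path argument of [3, 12].

The lower bounds are our main contribution. Their closest classical relative is the fact that the cycle matroid of $K_4$ is not a gammoid [6]; see Husić et al. [13] for recent results on matroids induced by networks. That fact concerns elements attached to a network at one end. Our edge variables are attached at both ends, which is what makes the planar model possible. Fiorini and Pashkovich [11] proved size lower bounds for uncapacitated flow formulations of matching and traveling salesman polytopes under arbitrary linear projections. We allow capacities, matroid constraints and unlimited size, but only coordinate projections. One step of our proof uses the rigidity of binary matroids, due to Dress and Wenzel [8].

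Section 1.1 collects facts about spanning trees. Section 2 introduces BP and exchange models. Section 3 treats planar graphs, and Section 4 contains the lower bounds.

Input graphs $G=(V,E)$ are simple and connected, and $n=|V|$. We write $E[S]$ for the set of edges inside $S\subseteq V$, and $G/S$ for the multigraph obtained by contracting $S$ and deleting loops. We identify sets with their incidence vectors and write $x(A)=\sum_{e\in A}x_e$.

### 1.1 Minimum Spanning Tree Problem

Given weights $w\in\mathbb R^E$, an MST is a spanning tree $T$ that minimizes $w(T)$. Let $Q(G)$ be the convex hull of the spanning trees, and let $\operatorname{rk}(A)$ be the size of a largest forest in $A\subseteq E$. A spanning tree $T$ is *full on* $A$ if $|T\cap A|=\operatorname{rk}(A)$.

Let $G$ be 2-connected. We call $S\subsetneq V$ a *facet set* if $|S|\ge3$ and both $G[S]$ and $G/S$ are 2-connected. Here two vertices joined by parallel edges count as 2-connected. The following facts are standard [10].

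* **(Q1)** The linear forms that are constant on $Q(G)$ are the multiples of $x(E)$.
* **(Q2)** For a facet set $S$, the face $Q_S$ given by $x(E[S])=|S|-1$ equals $Q(G[S])\times Q(G/S)$. The linear forms that are constant on it are $a\,x(E[S])+b\,x(E\setminus E[S])$ with $a,b\in\mathbb R$.
* **(Q3)** $Q(G)$ is described by $0\le x\le1$, $x(E)=n-1$, and $x(E[S])\le|S|-1$ for all facet sets $S$.

Every connected minor $H$ of a connected graph $G$ is *represented* by a face of $Q(G)$ that is a copy of $Q(H)$. To obtain it, partition $V$ into branch sets, fix a spanning tree of each branch set to 1, and fix all other edges outside $H$ to 0.

## 2 Belief Propagation

A *model* consists of finitely many Boolean variables and constraints. A constraint $\alpha$ has a set $I(\alpha)$ of variables and a nonempty set $R_\alpha\subseteq\{0,1\}^{I(\alpha)}$ of allowed tuples. Its *arity* is $|I(\alpha)|$. Every variable belongs to exactly two constraints. Any Boolean factor graph can be brought into this form using equality constraints and vacuous unary constraints.

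An assignment $y$ is *feasible* if it satisfies all constraints. Given costs $c$, we want to minimize $c\cdot y$ over feasible assignments. The LP relaxation has the polytope

$$P=\{y : y|_{I(\alpha)}\in\operatorname{conv}R_\alpha\text{ for all }\alpha\}.$$

As in [3], we run the min-sum form of BP on the pairwise Markov random field whose nodes are the constraints. A tuple $a\in R_\alpha$ has cost $c_\alpha(a)=\frac12\sum_{i\in I(\alpha)}c_ia_i$. If variable $i$ belongs to $\alpha$ and $\beta$, then for $\xi\in\{0,1\}$,

$$m^{t+1}_{i\to\beta}(\xi)=\min_{a\in R_\alpha,\ a_i=\xi}\Big\{c_\alpha(a)+\sum_{j\in I(\alpha)\setminus\{i\}}m^t_{j\to\alpha}(a_j)\Big\}.\tag{1}$$

An empty minimum is $+\infty$. The initial messages $m^0$ are arbitrary real numbers. The belief of $\alpha$ is

$$b^t_\alpha(a)=c_\alpha(a)+\sum_{i\in I(\alpha)}m^t_{i\to\alpha}(a_i),\qquad a\in R_\alpha .$$

BP *converges to* a feasible assignment $y^*$ if, for all large $t$, the restriction of $y^*$ is the unique minimizer of every belief.

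### 2.1 Computation Tree

View the model as a multigraph whose nodes are the constraints and whose edges are the variables. The level-$t$ computation tree of $\alpha$ consists of the non-backtracking walks of length at most $t$ from $\alpha$. Each walk is labeled with its last constraint. At a node of depth $t$, the variables that do not lead to the parent are *dangling*.

A *configuration* gives every node an allowed tuple such that neighbors agree on their common variable. Its cost is the sum of the tuple costs and of the initial messages of the dangling variables. By induction on (1), $b^t_\alpha(a)$ is the least cost of a configuration with tuple $a$ at the root.

### 2.2 Exchange Models

A set $R\subseteq\{0,1\}^I$ is a *delta-matroid* [5] if the following holds. Whenever $a,b\in R$ differ in coordinate $i$, there is a coordinate $j$ in which they differ, possibly $j=i$, such that flipping $\{i,j\}$ in $a$ gives a tuple of $R$. Examples are the bases of a matroid and all constraints of the form $L\le\sum_i\pm y_i\le U$. The criterion of Park and Shin uses a simultaneous version of this axiom, in which variables that occur only once are not counted.

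**Theorem 2.1** (Gelfand and Serganova, see [4]). *A nonempty set $R\subseteq\{0,1\}^I$ is a delta-matroid if and only if every edge of $\operatorname{conv}R$ changes at most two coordinates.*

In particular, faces of delta-matroids are delta-matroids. The next proposition explains why we consider this class. Delta-matroids play a similar role for satisfiability with two occurrences per variable [9].

**Proposition 2.2.** *Suppose that $R\neq\emptyset$ is not a delta-matroid. Consider the model with two copies of $R$ on the same variables. There are costs for which the LP has a unique, integral optimum, and initial messages from which BP converges to a different assignment.*

*Proof.* After complementing variables, the axiom fails for $a=0$ and some $b$ and $i$. Let $J\subseteq b$ be a minimal member of $R$ that contains $i$. Then $q=|J|\ge3$. Below, $j$ ranges over $J\setminus\{i\}$ and $l$ over the variables outside $J$. Every member of $R$ that contains $i$ equals $J$ or contains some $l$.

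Set $c_i=1-2q$, $c_j=2$ and $c_l=2q+1$. Then $c(J)=-1$ and all other tuples have non-negative cost. So $J$ is the unique optimum over $P=\operatorname{conv}R$.

Give both constraints the same initial messages. For each variable $k$, put $\nu^t_k=c_k/2+m^t_k(1)-m^t_k(0)$. Then $b^t(a)-b^t(0)=\nu^t(a)$, and

$$\nu^{t+1}_k=c_k+\min_{a\in R,\ k\in a}\nu^t(a\setminus\{k\})-\min_{a\in R,\ k\notin a}\nu^t(a).$$

Suppose that $\nu^t_i\ge-1$, $\nu^t_j\ge2$ and $\nu^t_l\ge2q$. Then $\nu^t(a)>0$ for all nonzero $a\in R$, so the last minimum is 0. The first minimum is at least $2q-2$ for $k=i$, at least 0 for $k=j$, and at least $-1$ for $k=l$. Hence the three bounds hold at time $t+1$. If they hold initially, BP converges to 0. □

An *exchange model for $G$* is a model whose constraints are delta-matroids and which has a separate distinguished variable $x_e$ for every edge $e$. All other variables are *auxiliary*. The model may depend on $G$ in any way, but not on the weights.

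We say that *BP solves $G$* on the model if the following holds for every $w$ with a unique MST and every $\varepsilon>0$. There are costs and initial messages such that

* the cost of each $x_e$ is within $\varepsilon$ of $w_e$, and each auxiliary cost is within $\varepsilon$ of 0, and
* BP converges to a feasible assignment whose $x$-part is the MST.

This requirement is deliberately weak, since we use it for lower bounds. The perturbation allows ties between auxiliary variables to be broken.

An exchange model is *exact* if the projection of $P$ to the variables $x$ is $Q(G)$ and every spanning tree extends to a feasible assignment.

**Lemma 2.3.** *If BP solves $G$ on an exchange model, then the model is exact.*

*Proof.* Suppose that BP converges to $y^*$ for costs $c$. We first show that $y^*$ is optimal over $P$. After complementing variables, $y^*=0$. The messages for the value 0 are finite, so we may normalize them to 0. Write $\mu^t_{i\alpha}=m^t_{i\to\alpha}(1)$.

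Let $z\in P$. By Theorem 2.1, we can write $z|_{I(\alpha)}=\sum_a\lambda_{\alpha a}a$ with $\lambda_{\alpha a}>0$, where the tuples $a\in R_\alpha$ have one or two ones. Using these tuples in (1), induction shows that $\mu^t_{i\alpha}$ is finite whenever $z_i>0$. Define

$$Z_t=\sum_\alpha\ \sum_{i\in I(\alpha),\ z_i>0}z_i\,\mu^t_{i\alpha}.$$

For large $t$, we have $b^t_\alpha\ge b^t_\alpha(0)=0$. Therefore

$$c\cdot z+Z_t=\sum_{\alpha,a}\lambda_{\alpha a}b^t_\alpha(a)\ge0.\tag{2}$$

Moreover, the minimum in (1) for $\xi=0$ is then 0. So $\mu^{t+1}_{i\beta}\le b^t_\alpha(a)-\mu^t_{i\alpha}$ for each of the tuples $a$ above and each $i\in a$, where $\beta$ is the other constraint of $i$. Summing with weights $\lambda_{\alpha a}$ gives

$$Z_{t+1}\le\sum_{\alpha,a}\lambda_{\alpha a}|a|\,b^t_\alpha(a)-Z_t\le2(c\cdot z+Z_t)-Z_t=Z_t+2\,c\cdot z.$$

If $c\cdot z<0$, then $Z_t\to-\infty$, contradicting (2). So $y^*$ is optimal.

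Letting $\varepsilon\to0$, we see that $P$ and $Q(G)$ have the same minimum of $w\cdot x$ for a dense set of $w$. Hence $P$ projects onto $Q(G)$. Every spanning tree is the unique MST for some $w$, so it extends to a feasible assignment. □

## 3 Convergence for Planar Graphs

In this section we give a model on which BP works for every planar graph. Parent pointers alone may form cycles. In a plane graph, we can exclude these cycles by also giving parent pointers to the faces.

Fix a plane embedding of $G$, a root $r$, and a face $f_0$ incident with $r$. For every edge $e$, we use the variable $x_e$ and a variable $y_{ev}$ for each endpoint $v\ne r$. If $e$ is not a bridge, we also use a variable $z_{ef}$ for each incident face $f\ne f_0$. We say that $v$ or $f$ *chooses* $e$ if the corresponding variable is 1. The constraints are

$$\begin{aligned}\sum_e y_{ev}&=1&&\text{for }v\ne r,&\qquad x_e-\sum_vy_{ev}&=0&&\text{for }e\in E,\\ \sum_ez_{ef}&=1&&\text{for }f\ne f_0,&\qquad -x_e-\sum_fz_{ef}&=-1&&\text{for }e\in E.\end{aligned}\tag{3}$$

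By Euler's formula, there are $3|E|$ constraints. There are at most $5|E|$ variables. The model is a *flow model*: every constraint is a linear equation, and every variable has coefficient $+1$ in one constraint and $-1$ in another. Flow models are exchange models.

**Lemma 3.1** (Temperley's bijection [14]). *Projection to $x$ is a bijection from the feasible assignments of* (3) *to the spanning trees of $G$.*

*Proof.* In a feasible assignment, every edge is chosen exactly once, and $T=\{e:x_e=1\}$ consists of the $n-1$ edges chosen by vertices. Suppose that $T$ contains a cycle $C$. Every vertex of $C$ must choose an edge of $C$, so $r\notin C$. The open side of $C$ that does not contain $f_0$ therefore does not contain $r$. The vertices and faces on this side choose distinct edges on this side. But by Euler's formula, they outnumber these edges by one. So $T$ is a spanning tree.

Conversely, let $T$ be a spanning tree. The only way to assign its edges to the vertices other than $r$ is to give each vertex its edge towards $r$. The remaining edges form a spanning tree of the dual graph, and the same argument applies with root $f_0$. □

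**Theorem 3.2.** *Let $G$ be a plane graph with at least one cycle. Suppose that every spanning tree other than the MST is heavier than it by at least $\delta>0$. Give $x_e$ cost $w_e$ and all other variables cost 0. Suppose that all initial messages satisfy $|m^0(1)-m^0(0)|\le M$. Then BP on* (3) *converges to the MST, and all estimates are correct for*

$$t>\frac{3|E|}{2}\Big(1+\frac{2\|w\|_1+2M}{\delta}\Big).$$

*Proof.* Let $y^*$ be the assignment of the MST. We define a residual digraph on the constraints. A variable with value 0 in $y^*$ is directed from its negative to its positive occurrence and keeps its cost. A variable with value 1 is directed the other way and has its cost negated. Flipping the variables of a simple directed cycle gives another feasible assignment. By Lemma 3.1, every such cycle costs at least $\delta$.

Suppose that an optimal configuration of a level-$t$ computation tree differs from $y^*$ at the root. At every node, the variables that differ from $y^*$ comprise equally many incoming and outgoing arcs. So these variables contain a directed path through the root that has $2t$ tree edges and a dangling variable at each end. Resetting the path to the values of $y^*$ gives another configuration.

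The $2t$ tree edges project to a walk in the residual digraph. This walk decomposes into a simple path, of cost at least $-\|w\|_1$, and at least $2t/(3|E|)-1$ simple cycles. The two dangling variables contribute at least $-\|w\|_1-2M$. Thus resetting the path saves at least

$$\Big(\frac{2t}{3|E|}-1\Big)\delta-2\|w\|_1-2M>0,$$

which contradicts optimality. □

## 4 Graphs That Require Large Constraints

A constraint *recognizes* a 2-connected graph $H$ if its variables can be replaced by expressions $0$, $1$, $x_e$ and $1-x_e$ with $e\in E(H)$ such that

* every edge of $H$ is used, and
* a set of $|V(H)|-1$ edges gives an allowed tuple if and only if it is a spanning tree of $H$.

Such a constraint has arity at least $|E(H)|$. In this section we show that exact exchange models contain constraints that recognize large graphs.

We first describe the idea. The model must imply the equation $x(E)=n-1$, and it can do so only through a conservation law. In the planar model there are two such laws, one for the vertices and one for the faces. They share the work of enforcing the inequalities (Q3). For the graphs considered below, one law must enforce all inequalities of a large minor. Its auxiliary variables can then be chosen as constants or as copies and negations of edge variables, so that some constraint has to do all the work.

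Throughout Sections 4.1 to 4.3, $G$ is 2-connected and the model is an exact exchange model for $G$.

### 4.1 Conservation Laws

Every variable has two *ends*, one in each of its constraints. The ends of $x_e$ are the *ports* of $e$. We work in the space with one coordinate per end and set

$$\Pi=\prod_\alpha\operatorname{conv}R_\alpha .$$

Let $P^\circ$ be the set of points of $\Pi$ in which the two ends of every auxiliary variable agree. Then $P$ is the set of points of $P^\circ$ in which the two ports of every edge agree as well. A point of $P$ lies *over* its projection in $Q(G)$.

Let $\Psi$ be a face of $\Pi$. Link two ends if some edge of $\Psi$ changes both. The connected components are the *pieces* of $\Psi$. Each piece lies within one constraint. If we also link the two ends of every auxiliary variable, the components are the *clusters* of $\Psi$. Passing to a smaller face refines both partitions.

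A vector $\pi$ is *balanced* if its entries on the two ends of every auxiliary variable sum to 0. Let $\bar\pi_e$ be the sum of its entries on the ports of $e$. For balanced $\pi$, the value $\pi\cdot y$ depends only on the ports if $y\in P^\circ$, and it equals $\bar\pi\cdot x$ if $y\in P$. A *law* of $\Psi$ is a balanced vector $\pi$ such that $\pi\cdot y$ is constant on $\Psi$.

**Lemma 4.1.** *Let $\Psi$ be a face of $\Pi$.*

*(a) $\Psi$ is the product of its projections to its pieces.*

*(b) The restriction of a law to a piece is constant on $\Psi$, and its restriction to a cluster is a law. On each cluster, either all laws vanish or they are the multiples of one vector with entries $\pm1$.*

*(c) Let $L$ be a linear subspace and $K$ a nonempty face of $\Pi\cap L$. Suppose that $\Psi$ is the smallest face of $\Pi$ containing $K$. Then $K=\Psi\cap L$. Every linear form that is constant on $K$ is the sum of a form that is constant on $\Psi$ and a form that vanishes on $L$.*

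*Proof.* (a) Split a linear form along the pieces. Every edge of $\Psi$ affects only one summand. So a vertex that maximizes the form maximizes every summand. Hence $\Psi$ and the product have the same support function.

(b) The first sentence follows from (a). A law is orthogonal to all edges of $\Psi$. By Theorem 2.1, every link between ends $h$ and $h'$ therefore forces $\pi_h=\pm\pi_{h'}$, with a sign that does not depend on $\pi$.

(c) A relative interior point of $K$ lies in the relative interior of $\Psi$. Hence $K=\Psi\cap L$ and $\operatorname{aff}K=\operatorname{aff}\Psi\cap L$. Now take orthogonal complements. □

For a face $F$ of $Q(G)$, let $\Pi_F$ be the smallest face of $\Pi$ that contains all points over $F$. It is a product of faces of the constraints, so it defines an exchange model. Suppose that $F$ represents a minor $H$, and declare the variables of the fixed edges auxiliary. By Lemma 4.1(c), the result is an exact model for $H$. We call it the *induced model*.

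If a face $R'$ of a constraint $R$ recognizes a graph, then so does $R$. Indeed, by (Q1), every edge set of the right size is an affine combination of spanning trees. Its tuple therefore lies in $\operatorname{aff}R'$, and $R\cap\operatorname{aff}R'=R'$. So it suffices to find a recognizing constraint in an induced model. In particular, **we assume from now on that $\Pi=\Pi_{Q(G)}$.** Induced models have this property.

A *counter* of multiplicity $d\in\{1,2\}$ is a law $\sigma$ of $\Pi$ with entries in $\{0,\pm1\}$ such that every edge has exactly $d$ ports with entry 1 and no port with entry $-1$. The ports with entry 1 are the *$\sigma$-ports*. Two counters are *disjoint* if their supports are. In that case, both have multiplicity 1 and together they cover all ports.

A counter yields a counter of every induced model if we replace its entries on the ports of the fixed edges by 0. This is because these ports are constant on $\Pi_F$.

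**Lemma 4.2.** *There is a counter whose support is a single cluster of $\Pi$.*

*Proof.* The form $x(E)$ is constant on $P$. By Lemma 4.1(c), some law $\pi$ has $\bar\pi_e=1$ for all $e$. By Lemma 4.1(b), some cluster carries a law $\sigma$ with entries $\pm1$ and $\bar\sigma\ne0$. By (Q1), all $\bar\sigma_e$ have the same value $d$. After a change of sign, $d\in\{1,2\}$. Each $\bar\sigma_e$ is a sum of at most two entries $\pm1$, so $\sigma$ is a counter. □

### 4.2 Tight Sets

Fix a counter $\sigma$ of multiplicity $d$. For $A\subseteq E$, let $\sigma_A(y)$ be the sum of $y$ over the $\sigma$-ports of the edges in $A$. We call $A$ *tight* for $\sigma$ if

$$\sigma_A(y)\le d\cdot\operatorname{rk}(A)\quad\text{for all }y\in P^\circ .$$

Equivalently, $\sigma_A$ attains its maximum over $P^\circ$ at a point over some spanning tree. Every forest is tight, and so is $E$. We call a vertex set $S$ tight if $E[S]$ is.

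**Lemma 4.3.**

*(a) Let $K$ be a nonempty face of $P^\circ$ and $\Psi$ the smallest face of $\Pi$ containing it. A linear form in the $\sigma$-ports is constant on $K$ if and only if it has equal coefficients on $\sigma$-ports in the same cluster of $\Psi$.*

*(b) If $A$ and $A'$ are tight and some spanning tree is full on both, then $A\cap A'$ and $A\cup A'$ are tight.*

*(c) Let $F$ represent a minor $H$. If $A$ is tight and some spanning tree in $F$ is full on $A$, then $A\cap E(H)$ is tight in the induced model.*

*Proof.* (a) The support of $\sigma$ is a union of clusters of $\Psi$. The restriction of $\sigma$ to one of them is a law, so the sum of the ports in that cluster is constant on $K$. Conversely, by Lemma 4.1(c), a form in the $\sigma$-ports that is constant on $K$ agrees on all ports with a law of $\Psi$. On each of these clusters, that law is a multiple of $\sigma$.

(b) Let $B$ be the projection of $P^\circ$ to the $\sigma$-ports. By (a), the direction space of every face of $B$ is spanned by differences of unit vectors. So every edge of $B$ raises one port and lowers another by the same amount.

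The given tree yields a 0/1 point of $B$. This is a vertex, and it maximizes $\sigma_A$ and $\sigma_{A'}$. An edge leaving this vertex that raises a port of $A$ must lower a port of $A$, and the same holds for $A'$. Hence no such edge increases $\sigma_{A\cap A'}$ or $\sigma_{A\cup A'}$.

(c) The polytope $P^\circ$ of the induced model is contained in the original one, and the ports of the fixed edges are constant on it. So the maximum is still attained over the given tree. □

**Lemma 4.4.** *Let $S$ be a facet set.*

*(a) If there are two disjoint counters, then $S$ is tight for at least one of them.*

*(b) Let $\sigma$ be a counter, and let $H_1$ and $H_2$ be connected minors of $G[S]$ and $G/S$, respectively. Then $S$ is tight for $\sigma$, or an induced model for $H_1$ or $H_2$ has two disjoint counters.*

*Proof.* By LP duality, there is a balanced vector $\pi$ such that $\bar\pi$ is the incidence vector of $E[S]$ and $\max_{y\in\Pi}\pi\cdot y=|S|-1$. This maximum is attained at all points over $Q_S$. So $\pi$ is a law of $\Psi=\Pi_{Q_S}$. By Lemma 4.1(a), the restriction of $\pi$ to the support of a counter also attains its maximum over $\Pi$ at these points.

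By (Q2), every law $\tau$ of $\Psi$ has a *type* $(a,b)$, meaning that $\bar\tau$ equals $a$ on $E[S]$ and $b$ elsewhere. The type of $\pi$ is $(1,0)$.

(a) The restrictions of $\pi$ to the two supports are laws of $\Psi$, and their types sum to $(1,0)$. So for one counter $\sigma$, the type $(a,b)$ has $a>b$. On $P^\circ$, this restriction equals $(a-b)\sigma_{E[S]}+b(n-1)$. Hence $\sigma_{E[S]}$ is maximal at the points over $Q_S$, and $S$ is tight.

(b) Consider the laws of $\Psi$ that have entries $\pm1$ on one cluster and vanish elsewhere. Suppose that such a law has $a\ne0$. After a change of sign, $a\in\{1,2\}$. Represent $H_1$ by a face of $Q_S$ and set the entries on the ports of the fixed edges to 0. This gives a counter for $H_1$. Different clusters give disjoint counters, and the same holds for $b$ and $H_2$.

So we may assume that at most one cluster has $a\ne0$ and at most one has $b\ne0$. The types $(1,0)$ of $\pi$ and $(d,d)$ of $\sigma$ are linearly independent. Hence both clusters exist and they are distinct. Call them $\mathcal C_1$ and $\mathcal C_2$.

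The restriction of $\sigma$ has type $(d,0)$ on $\mathcal C_1$ and type $(0,d)$ on $\mathcal C_2$. Since $\sigma$ is non-negative on ports, $\mathcal C_1$ contains all $\sigma$-ports of $E[S]$ and $\mathcal C_2$ contains the other $\sigma$-ports. Comparing types gives $\pi=\sigma/d$ on $\mathcal C_1$ and $\pi=0$ on $\mathcal C_2$. So the restriction of $\pi$ to the support of $\sigma$ equals $\sigma_{E[S]}/d$ on $P^\circ$, and $S$ is tight. □

### 4.3 When One Counter Enforces All Inequalities

We use the following result. Its hypothesis makes $\varphi$ a valuation of the cycle matroid, by the local exchange criterion [16, Theorem 5.2.25]. Every valuation of a binary matroid is affine [8, Theorem 5.11].

**Theorem 4.5** (Dress and Wenzel [8], Murota [16]). *Let $\varphi$ be a real function on the spanning trees of $G$. Suppose that, for all spanning trees $T,T'$ with $|T\setminus T'|=2$, there are $e\in T\setminus T'$ and $f\in T'\setminus T$ such that $T-e+f$ and $T'+e-f$ are spanning trees and*

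$$\varphi(T)+\varphi(T')\le\varphi(T-e+f)+\varphi(T'+e-f).$$

*Then $\varphi(T)=\omega_0+\sum_{e\in T}\omega_e$ for some real numbers $\omega_0$ and $\omega_e$.*

**Lemma 4.6.** *Let $G$ be 3-connected. Suppose that every vertex set that induces a connected subgraph is tight for the same counter $\sigma$. Then some constraint recognizes $G$.*

*Proof.* Let $\mathcal C$ be the support of $\sigma$. Order the ends arbitrarily. For a spanning tree $T$, let $y(T)$ be the lexicographically smallest 0/1 point of $P$ over $T$.

*Step 1: tight sets split $\mathcal C$.* Let $G[S]$ be connected. Let $K$ be the face of $P^\circ$ on which $\sigma_{E[S]}$ is maximal, and let $\Psi^S$ be the smallest face of $\Pi$ containing $K$. Let $\mathcal C_S\subseteq\mathcal C$ be the union of the clusters of $\Psi^S$ that contain a $\sigma$-port of $E[S]$. By Lemma 4.3(a), $\mathcal C_S$ contains no other ports.

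By Lemma 4.1(a) and (c), $K$ is the product of its projections to $\mathcal C_S$, to $\mathcal C\setminus\mathcal C_S$, and to the remaining ends. If $T$ is full on $E[S]$, then all points over $T$ lie in $K$. A lexicographic minimum over a product is found separately in each factor. This proves the following.

> $(*)$ For trees $T$ that are full on $E[S]$, the coordinates of $y(T)$ in $\mathcal C_S$ depend only on $T\cap E[S]$, and those in $\mathcal C\setminus\mathcal C_S$ depend only on $T\setminus E[S]$.

*Step 2: every coordinate in $\mathcal C$ is a constant, an edge variable or its negation.* Fix $h\in\mathcal C$ and let $\varphi(T)=y_h(T)$. Suppose that $|T\setminus T'|=2$. The forest $T\cap T'$ has three components. Each of $T\setminus T'$ and $T'\setminus T$ joins two of the three pairs of components. So some $e\in T\setminus T'$ and $f\in T'\setminus T$ join the same pair. Let $S$ be the union of these two components.

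Then $T$, $T'$, $T-e+f$ and $T'+e-f$ are spanning trees that are full on $E[S]$. The two other edges in which $T$ and $T'$ differ lie outside $E[S]$. By $(*)$, the inequality of Theorem 4.5 holds with equality. So $\varphi$ is affine.

Any two edges $e,f$ lie on a common cycle, so they can be exchanged in some spanning tree. As $\varphi$ takes values in $\{0,1\}$, this gives $\omega_e-\omega_f\in\{0,\pm1\}$. Hence $\varphi(T)=|T\cap A|+\text{const}$ for some $A\subseteq E$. The difference between its largest and smallest value is

$$\operatorname{rk}(A)+\operatorname{rk}(E\setminus A)-\operatorname{rk}(E)\le1 .$$

The cycle matroid of a simple 3-connected graph is 3-connected [17], so $|A|\le1$ or $|E\setminus A|\le1$. Thus $y_h(T)$ is given by an expression $y_h(x)\in\{0,1,x_e,1-x_e\}$. We use the same expression for both ends of an auxiliary variable, and the expression $x_e$ for a port of $e$.

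*Step 3: one piece sees every edge.* Let $p\subseteq\mathcal C$ be a piece of $\Pi$. By Lemma 4.1(b) and (Q1),

$$\sum_{h\in p}\sigma_h\,y_h(x)=\kappa_p\,x(E)+\text{const}\tag{4}$$

as affine functions of $x$, for some number $\kappa_p$. If we sum over all these pieces, the auxiliary variables cancel, and we obtain $\sum_p\kappa_p=d$. Fix a piece $p$ with $\kappa_p\ne0$. Its expressions use every edge.

*Step 4: this piece rejects all non-trees.* Let $S$ be a facet set. No edge variable is constant on $Q_S=Q(G[S])\times Q(G/S)$. By $(*)$, an end of $p$ whose expression uses $e$ therefore lies in $\mathcal C_S$ if and only if $e\in E[S]$. With (4), this gives

$$\sum_{h\in p\cap\mathcal C_S}\sigma_h\,y_h(x)=\kappa_p\,x(E[S])+\text{const}.$$

The set $p\cap\mathcal C_S$ is a union of pieces of $\Psi^S$, so $\sum_{h\in p\cap\mathcal C_S}\sigma_hy_h$ is constant on $\Psi^S$. Denote projections to $p$ by a subscript. It follows that $y_p(T)\in\Psi^S_p$ if and only if $T$ is full on $E[S]$.

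Let $g$ be an affine function that is non-negative on $\Pi_p$ and vanishes there exactly on the face $\Psi^S_p$. Then $g(y_p(x))$ is non-negative on $Q(G)$ and vanishes there exactly on the facet $Q_S$. On the hyperplane $x(E)=n-1$, it is therefore a positive multiple of $|S|-1-x(E[S])$. By (Q3), a set $x$ of $n-1$ edges satisfies $y_p(x)\in\Pi_p$ if and only if it is a spanning tree.

Finally, take the constraint that contains $p$, and fix its ends outside $p$ to their values in any allowed tuple. By Lemma 4.1(a), this constraint recognizes $G$. □

### 4.4 Graphs with a Large Clique Minor

**Theorem 4.7.** *Let $G$ have a $K_N$ minor with $N\ge28$, and let $k=\lfloor(N-4)/6\rfloor$. Every exact exchange model for $G$ has a constraint that recognizes $K_k$. In particular, if BP solves $G$ on an exchange model, then some constraint has arity at least $\binom k2$.*

*Proof.* The second statement follows from the first and Lemma 2.3. By passing to an induced model, we may assume that $G=K_N$.

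In a complete graph, every proper vertex set with at least three vertices is a facet set. If two tight vertex sets share a vertex, then the star at that vertex is full on both. By Lemma 4.3(b), their intersection is tight.

It suffices to find, in an induced model for a complete graph, a set $U$ of $k$ vertices all of whose subsets are tight for one counter. Lemma 4.3(c) and Lemma 4.6 then apply to the complete graph on $U$.

Take a counter $\sigma$ from Lemma 4.2. If all sets of $\lceil N/2\rceil$ vertices are tight for $\sigma$, then so are all smaller sets, and any $U$ will do. Otherwise, Lemma 4.4(b) gives an induced model for $K_{\lceil N/2\rceil}$ with two disjoint counters. We call a set $j$-tight if it is tight for counter $j$. By Lemma 4.4(a), every vertex set is 1-tight or 2-tight.

Choose disjoint sets $U_1$ and $U_2$ of $k$ vertices each. We are done unless each $U_i$ has a subset $S_i$ that is not 1-tight. The intersection of all 1-tight supersets of $S_i$ is 1-tight. It therefore contains a vertex $v_i\notin S_i$.

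Since $\lceil N/2\rceil\ge3k+2$, there is a set $U$ of $k$ vertices that avoids $U_1$, $U_2$, $v_1$ and $v_2$. Let $S\subseteq U$ be nonempty. The set $S\cup S_i$ contains $S_i$ but not $v_i$. So it is not 1-tight, and hence it is 2-tight. Thus $S=(S\cup S_1)\cap(S\cup S_2)$ is 2-tight. □

For $G=K_N$, the arity bound is optimal up to a constant factor. A single constraint that lists all spanning trees, together with vacuous unary constraints, is an exchange model without cycles, and BP is exact on it.

The $2\times\ell\times\ell$ grid has a $K_\ell$ minor, whose $i$-th branch set is row $i$ of one layer together with column $i$ of the other. This gives the bound for grids stated in the introduction.

The usual degree and flow constraints do not help, whatever their arity.

**Corollary 4.8.** *If $G$ has a $K_{28}$ minor, then BP does not solve $G$ on any exchange model whose constraints all have the form $L\le\sum_i\pm y_i\le U$.*

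*Proof.* Otherwise, some such constraint recognizes $K_4$. Two of the four triangles then violate the same bound. But the sum of two triangles of $K_4$ is also the sum of two spanning trees, which satisfy that bound. □

### 4.5 Graphs with Few Crossings

We now show that large clique minors are not the only obstacle. Let $D_k$ consist of a cycle $v_1,\dots,v_k$, called the *rim*, and two adjacent *hubs* $s$ and $s'$. Both hubs are joined to all rim vertices by *spokes*. If we draw $s$ inside the rim and $s'$ outside, then the only crossing is between $ss'$ and one rim edge.

We call a wheel *tight* if its rim and all triangles through its hub are tight for the same counter. Lemma 4.6 applies to every tight wheel. Indeed, if $S$ contains the hub, then $E[S]$ is a union of such triangles and spokes, and the star at the hub is full on all such unions. Every other connected set induces a path or the rim.

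**Lemma 4.9.** *For every $q\ge3$ and all sufficiently large $k$, every exact exchange model for $D_k$ with two disjoint counters has a constraint that recognizes a wheel with at least $q$ spokes.*

*Proof.* Let $X$ be a nonempty set of hubs, and let $J$ be a path in the rim with at least one edge. Let $E(X,J)$ consist of $E[X]$, the edges of $J$, and the spokes between $X$ and $J$. If $J$ misses a rim vertex, then $E(X,J)$ is induced by a facet set. The rim is also a facet set. By Lemma 4.4(a), each of these sets is 1-tight or 2-tight.

Two rim vertices with even indices split the rim into two paths, each of which misses a rim vertex. We call the path through $v_1$ *outer* and the other one *inner*. We color the pair of vertices by recording a counter for which $E(X,J)$ is tight, for each of the two paths $J$ and each of the three sets $X$. By Ramsey's theorem, there are $\ell=q+1$ vertices $u_1,\dots,u_\ell$, listed by increasing index, all of whose pairs have the same color.

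Delete the spokes at the other rim vertices, and contract the rim to the cycle $u_1,\dots,u_\ell$. In the resulting $D_\ell$, the outer paths are those that contain the edge $u_\ell u_1$. Let $\mathrm{In}(X)$ and $\mathrm{Out}(X)$ be the families of sets $E(X,J)$ for inner and outer paths $J$. We call a family $j$-tight if all its members are. By Lemma 4.3(c), the rim and each of the six families are 1-tight or 2-tight.

We derive four rules from Lemma 4.3(b) and (c). They also hold with $s$ and $s'$ interchanged. Unless stated otherwise, the tree needed for Lemma 4.3(b) is the star at $s$.

1. *If $\mathrm{In}(s)$, $\mathrm{Out}(s)$ and the rim are $j$-tight, then some minor is a tight wheel with $\ell$ spokes.* It is formed by $s$ and the rim.

2. *If $\mathrm{In}(s)$, $\mathrm{In}(s')$ and $\mathrm{In}(s,s')$ are $j$-tight, then some minor is a tight wheel with $\ell-1$ spokes.* Take the hub $s$ and the rim $s',u_2,\dots,u_{\ell-1}$. This rim is what remains of a member of $\mathrm{In}(s')$ in the minor. The triangles $su_iu_{i+1}$ belong to $\mathrm{In}(s)$. Each of the triangles $ss'u_2$ and $ss'u_{\ell-1}$ is the intersection of two members of $\mathrm{In}(s,s')$.

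3. *If $\mathrm{In}(s,s')$ and $\mathrm{Out}(s)$ are $j$-tight, then so is $\mathrm{In}(s)$.* Every triangle $su_iu_{i+1}$ with $i<\ell$ is the intersection of a member of each family. The members of $\mathrm{In}(s)$ are unions of these triangles.

4. *If $\mathrm{Out}(s)$ and $\mathrm{Out}(s')$ are $j$-tight, then so is the rim.* The wheel formed by $s$ and the rim is the union of two members of $\mathrm{Out}(s)$, so its edge set is $j$-tight. The same holds for $s'$. The rim is the intersection of these two edge sets. A Hamiltonian path of the rim, together with one spoke to each hub, is full on both.

Suppose that neither rule 1 nor rule 2 applies. We may assume that $\mathrm{In}(s,s')$ is 1-tight. By rule 2 and symmetry, we may assume that $\mathrm{In}(s')$ is not 1-tight. By rule 3, neither is $\mathrm{Out}(s')$. So both families are 2-tight.

By rule 1, the rim is not 2-tight, so it is 1-tight. By rule 4, $\mathrm{Out}(s)$ is not 2-tight, so it is 1-tight. By rule 3, $\mathrm{In}(s)$ is 1-tight. Now rule 1 applies, a contradiction.

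Hence some minor is a tight wheel with at least $q$ spokes, and Lemma 4.6 completes the proof. □

**Theorem 4.10.** *For every $q\ge3$, there is a graph $G$ that can be drawn with at most four crossings and has the following property. Every exchange model on which BP solves $G$ has a constraint that recognizes a wheel with at least $q$ spokes, and thus has arity at least $2q$.*

*Proof.* Let $k>q$ be large enough for Lemma 4.9. Start with $D_k$. Glue a new copy of $D_k$ onto each of the edges $v_1v_2$, $v_3v_4$ and $s'v_1$, by identifying that edge with a spoke of the copy. The resulting graph $G$ is 2-connected and can be drawn with four crossings. The model is exact by Lemma 2.3. Let $\sigma$ be a counter.

In the original $D_k$, let $S_0$ be either the rim, or the hub $s$ together with all rim vertices but one. Obtain $S$ from $S_0$ by adding every copy whose gluing edge lies in $E[S_0]$. Then $S$ is a facet set of $G$.

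The set $E[S_0]$ contains $v_1v_2$ or $v_3v_4$, and it does not contain $s'v_1$. So both $G[S]$ and $G/S$ contain a copy of $D_k$. If some such $S$ is not tight for $\sigma$, then Lemma 4.4(b) gives an induced model for $D_k$ with two disjoint counters, and Lemma 4.9 applies.

Otherwise, pass to the wheel formed by $s$ and the original rim. To do so, contract $ss'$ and contract the new vertices of each copy into an endpoint of its gluing edge. By Lemma 4.3(c), all sets $S_0$ are tight in this wheel. The triangles through $s$ are intersections of those sets $S_0$ that contain $s$. So the wheel is tight, and Lemma 4.6 applies. □

For models of the kind used in Section 3, one crossing is enough.

**Corollary 4.11.** *For all sufficiently large $k$, the graph $D_k$ has no exact flow model with one distinguished variable per edge. Hence BP does not solve $D_k$ on any such model.*

*Proof.* Suppose that such a model exists. The coefficients of its equations form a law $\tau$ with entries $\pm1$ on all ends. This law has opposite signs on the two ports of every edge. Let $\sigma$ be the counter from Lemma 4.2. After changing the sign of $\tau$ if necessary, $\sigma$ agrees with $\tau$ on its support. So $\sigma$ has multiplicity 1, and $\sigma-\tau$ is a counter disjoint from it.

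By Lemma 4.9, one of the equations recognizes a wheel. But by (Q1), a linear equation that holds for all spanning trees holds for all edge sets of the same size. This is a contradiction. □

Perfect matchings of bipartite graphs are flow models with integral LP relaxations. So, for large $k$, the spanning trees of $D_k$ are not the restrictions of the perfect matchings of any bipartite graph to a subset of its edges. In this sense, Temperley's bijection does not survive a single crossing.

## 5 Concluding Remarks

We have studied whether BP can enforce connectivity with the kind of constraints that make it work for matchings and flows. On planar graphs it can, so the planar counterexample of Cornelissen and Manthey is caused by the pointer-depth model. On graphs with large clique minors, every exchange model that works for all weights contains the spanning tree constraint of a comparable clique inside one of its own constraints. The lower bounds use BP only through Lemma 2.3. They therefore also apply to every algorithm that relies on the exactness of such a model.

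Our bounds concern the arity and structure of the constraints, not the time needed to compute their messages. They do not cover variables with larger domains, as in junction trees, or weights that are spread over several variables. They also do not exclude a specially designed model with other constraints, since Proposition 2.2 only rules out a general guarantee for those constraints.

Two questions remain open. Which minor-closed classes have exact exchange models of bounded arity? And is the spanning tree polytope of $K_n$ an arbitrary linear image of a capacitated flow polytope of polynomial size?
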